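\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,cite}

\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\bw}{\mathbf{w}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\hF}{\hat{\mathbf{F}}}
\newcommand{\hT}{\hat{\mathbf{T}}}

\begin{document}

\title{Majorized MACE: A Short Convergence Proof\\ for Every Mann Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Majorized multi-agent consensus equilibrium (MACE) saves computation by applying proximal maps to surrogates of the original cost functions. Allen, Rabb, Buzzard, and Bouman showed that it still converges to an exact equilibrium. However, their argument passes through ADMM and a saddle-point analysis, and it is written out only for equal weights and Mann parameter $\rho=1/2$.

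In this paper, we give a short, self-contained proof for all $\rho\in(0,1)$ and all positive weights. It rests on one inequality, which compares the surrogate operator at one point with the exact operator at an arbitrary second point. Three choices of the second point yield the whole theorem.
\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{ulti-agent} consensus equilibrium (MACE) forms an image by balancing several operators, called agents, each of which represents data or prior knowledge~\cite{buzzard}. When the agents are proximal maps of convex functions, the equilibria are the fixed points of a nonexpansive operator. They can then be computed by Mann iteration~\cite{mann}, which here is a relaxed Douglas--Rachford method~\cite{lions,eckstein}.

Exact proximal maps are often too expensive, and several ways of approximating them have been analyzed. Eckstein and Bertsekas~\cite{eckstein} allow errors that are assumed to be summable. Sridhar et al.~\cite{sridhar} use one pass of coordinate descent per agent and obtain convergence for quadratic costs and a small proximal parameter.

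Another approach is to replace each cost by a majorizing surrogate~\cite{mairal}. For quadratic majorants of fixed curvature, convergence of ADMM is proved in~\cite{li} and, with relaxation, in~\cite{qin}. In the same setting, Zhang et al.~\cite{zhang} recently expressed majorized ADMM as the iteration of a single map that is nonexpansive in a seminorm. However, these analyses do not cover surrogates chosen freely at each step. Lu et al.~\cite{lu} do allow such surrogates, and obtain a rate for averages of the iterates.

The closest work is that of Allen et al.~\cite{allen}, who introduced majorized MACE for coherent lidar imaging. Their Theorem~1 asserts that the iterates themselves converge to an exact equilibrium, and theirs is the only proof of it that we know. It converts the algorithm to consensus ADMM, proves convergence to a Karush--Kuhn--Tucker (KKT) point, and converts back. The details are given for equal weights and $\rho=1/2$, with a remark that other values of $\rho$ can be treated by a variant of ADMM.

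In this paper, we prove that theorem in the original variables. Our contributions are:
\begin{itemize}
\item A nonexpansiveness inequality between the surrogate and exact operators, valid at any two points;
\item A proof of both parts of the theorem by three substitutions in this inequality;
\item A treatment of every $\rho\in(0,1)$ and all positive weights with no additional steps.
\end{itemize}

The ingredients have earlier sources. The convexity estimate behind our inequality is that of~\cite[Lemma~2]{lu}, which builds on~\cite[Lemma~2.1]{mairal}. Our Lyapunov function extends the one in~\cite[Lemma~3]{allen}. The outline is the classical Fej\'er-monotonicity proof for Krasnosel'ski\u{\i}--Mann iteration~\cite[Ch.~5]{bauschke}. None of these results is assumed in what follows.

\section{Background}
\noindent In this section, we fix notation and verify two standard facts, one about proximal maps and one about averaging.

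\subsection{Proximal Maps}
Let $|\cdot|$ be the Euclidean norm on $\mathbb{R}^n$, and fix $\sigma>0$. The proximal map of a convex function $h:\mathbb{R}^n\to\mathbb{R}$ sends $w$ to
\begin{equation}\label{eq:prox}
x=\argmin_{z}\Big\{h(z)+\frac{1}{2\sigma^2}|z-w|^2\Big\}.
\end{equation}
Suppose $h$ is $p$-strongly convex with $p\ge0$, meaning that $h-\frac p2|\cdot|^2$ is convex. Then for every $y$,
\begin{equation}\label{eq:opt}
h(y)\ge h(x)+\frac{1}{\sigma^2}(w-x)^T(y-x)+\frac p2|y-x|^2 .
\end{equation}
Indeed, the objective in~\eqref{eq:prox} is $(p+\sigma^{-2})$-strongly convex, so its value at $y$ exceeds its minimum by at least $\frac12(p+\sigma^{-2})|y-x|^2$. Expanding the squares gives~\eqref{eq:opt}.

\subsection{MACE Formulation}
Let $f_1,\dots,f_N:\mathbb{R}^n\to\mathbb{R}$ be convex, with proximal maps $F_1,\dots,F_N$. As in~\cite{buzzard}, fix weights $\upsilon_i>0$ with sum one. For $\bw=[w_1,\dots,w_N]\in\mathbb{R}^{nN}$, put $\overline{\bw}=\sum_i\upsilon_iw_i$ and
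\[
\bF\bw=[F_1(w_1),\dots,F_N(w_N)],\qquad
\bG\bw=[\overline{\bw},\dots,\overline{\bw}].
\]
We call $\bw$ a \emph{MACE solution} if $\bF\bw=\bG\bw$.

On stacked vectors we use the inner product $\langle\bx,\by\rangle=\sum_i\upsilon_ix_i^Ty_i$ and its norm $\|\cdot\|$. Since $\bG^2=\bG$ and $\langle\bG\bx,\by\rangle=\overline{\bx}^T\overline{\by}=\langle\bx,\bG\by\rangle$, the map $\bG$ is an orthogonal projection. Hence $\bR=2\bG-\bI$ is a linear isometry with $\bR^2=\bI$. Applying $\bR$ inside the norm on the left gives
\begin{equation}\label{eq:residual}
\|\bR(2\bx-\bw)-\bw\|=2\|\bx-\bG\bw\|\quad\text{for all }\bx,\bw .
\end{equation}
In particular, the MACE solutions are exactly the fixed points of $\bT=\bR(2\bF-\bI)$.

\section{Majorized MACE Theory}
\noindent We now state the theorem and describe the idea of the proof. The admissible surrogates are those of~\cite[Definition~1]{allen}.

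\begin{defn}[Surrogate]\label{def:surrogate}
Given a convex $f:\mathbb{R}^n\to\mathbb{R}$, a base point $\xi\in\mathbb{R}^n$, and constants $p\ge L\ge0$, the class $\mathcal{S}_{L,p}(f,\xi)$ consists of all $\hat f:\mathbb{R}^n\to\mathbb{R}$ with these properties:
\begin{itemize}
\item \textbf{Majorization}: $e=\hat f-f$ is nonnegative.
\item \textbf{Smoothness}: $\nabla e$ exists and is $L$-Lipschitz, and both $e$ and $\nabla e$ vanish at $\xi$.
\item \textbf{Strong convexity}: $\hat f-\frac p2|\cdot|^2$ is convex.
\end{itemize}
\end{defn}

Fix constants $p_i\ge L_i\ge0$. By \emph{surrogates based at} $\br$ we mean any choice of $\hat f_i\in\mathcal{S}_{L_i,p_i}(f_i,r_i)$ for $i=1,\dots,N$. We stack their proximal maps into $\hF$ and set $\hT=\bR(2\hF-\bI)$. At step $k$, majorized MACE forms $\hF^{(k)}$ and $\hT^{(k)}$ from surrogates based at $\br^{(k)}$, and computes
\begin{equation}\label{eq:iteration}
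\begin{aligned}
\bw^{(k+1)}&=(1-\rho)\bw^{(k)}+\rho\,\hT^{(k)}\bw^{(k)},\\
\br^{(k+1)}&=\hF^{(k)}\bw^{(k)}.
\end{aligned}
\end{equation}
The surrogates at different steps need not be related in any other way. A pair $(\bw,\br)$ is a \emph{fixed point} of~\eqref{eq:iteration} if one step leaves it unchanged, that is, if $\hT\bw=\bw$ and $\hF\bw=\br$ for the chosen surrogates based at $\br$.

\begin{theorem}[{Allen et al.~\cite[Theorem~1]{allen}}]\label{thm:main}
Let $f_1,\dots,f_N:\mathbb{R}^n\to\mathbb{R}$ be convex and let $\rho\in(0,1)$. For every choice of surrogates as above:
\begin{enumerate}[label=(\roman*)]
\item A pair $(\bw,\br)$ is a fixed point of~\eqref{eq:iteration} if and only if $\br=\bF\bw=\bG\bw$.
\item If a MACE solution exists, then from any initial pair the iterates~\eqref{eq:iteration} converge to a fixed point $(\bw^*,\br^*)$, and $\bw^*$ is a MACE solution.
\end{enumerate}
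\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

Part~(i) is stated in~\cite{allen} in the ``only if'' direction. The converse comes at no cost, and it shows that the fixed points do not depend on which surrogates are chosen.

The apparent obstacle to a direct proof is that $\hT^{(k)}$ changes with $k$. It need not fix any MACE solution, and it need not converge as an operator. We avoid both problems by always comparing it with the exact operator $\bT$. Define the nonnegative quadratic form
\[
Q(\bx)=2\sigma^2\sum_{i=1}^N\upsilon_iL_i|x_i|^2 .
\]
Lemma~\ref{lem:key} in the Appendix shows that, for every $\bv$,
\begin{multline}\label{eq:step}
\|\hT^{(k)}\bw^{(k)}-\bT\bv\|^2+Q(\br^{(k+1)}-\bF\bv)\\
\le\|\bw^{(k)}-\bv\|^2+Q(\br^{(k)}-\bF\bv).
\end{multline}
Intuitively, this is nonexpansiveness up to the change in a single quantity. At a fixed point, the two $Q$ terms cancel. When $\bv$ is a solution, they telescope. When $\bv$ is a cluster point of the iterates, they cancel in the limit.

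\section{Results}
\noindent Here we compare the proof with the original one and record two by-products.

\subsection{Comparison of Proofs}
Table~\ref{tab:compare} shows what becomes of each step of~\cite{allen}. The elementary convexity estimates are common to both proofs, and the remaining steps either disappear or become substitutions in Lemma~\ref{lem:key}.

There are two reasons for the savings. First, the consensus step is an isometry, so there are no consensus and dual variables to estimate, and $\rho$ enters only through one norm identity. Second, $\bv$ in~\eqref{eq:step} need not be a solution. The inequality that gives descent can therefore also show that a point is a solution, which takes two separate subdifferential arguments in~\cite{allen}.

\begin{table}[t]
\centering
\caption{Steps of the original proof and their counterparts.}
\label{tab:compare}
\begin{tabular}{p{0.48\columnwidth}p{0.40\columnwidth}}
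\toprule
In~\cite{allen} and its supplement & In this paper\\
\midrule
Convexity and Taylor estimates (Proposition~1, Lemmas~2 and~4) & Rederived in~\eqref{eq:opt} and in the proof of Lemma~\ref{lem:key}\\
\addlinespace
Equality of subdifferentials (Lemma~1) & Substitute $\bv=\bw$\\
\addlinespace
Conversion to ADMM and back & Not needed\\
\addlinespace
Lagrangian, primal and dual estimates, descent (Lemmas~5, 6, 3) & Substitute a solution for $\bv$ and add the identity~\eqref{eq:identity}\\
\addlinespace
Limit in the KKT conditions (proof of Theorem~2) & Substitute a cluster point for $\bv$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{By-Products}
Summing the descent inequality~\eqref{eq:descent} and using~\eqref{eq:residual} gives, for every MACE solution $\bv$ and every $K\ge1$,
\[
\min_{0\le k<K}\|\hF^{(k)}\bw^{(k)}-\bG\bw^{(k)}\|^2
\le\frac{E^{(0)}(\bv)}{4\rho(1-\rho)K},
\]
with $E^{(0)}$ as in~\eqref{eq:energy}. Up to normalization, this residual is the convergence error monitored in the experiments of~\cite{allen}.

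Also, smoothness enters the proof only through the bound $\hat f\le f+\frac L2|\cdot-\xi|^2$, which is the proximity condition of~\cite{lu}. Theorem~\ref{thm:main} thus holds with this weaker condition in its place.

\section{Conclusion}
We proved the convergence theorem for majorized MACE from a single comparison between the surrogate and exact operators. With this comparison, the classical argument for Mann iteration goes through after one quadratic term is added to the squared distance. The proof covers every $\rho\in(0,1)$, all positive weights, nonsmooth costs, and surrogates that vary arbitrarily within the admissible class.

\appendix[Proof of Theorem~\ref{thm:main}]

We prove the comparison inequality first, and then the two parts of the theorem in order.

\begin{lemma}\label{lem:key}
Let $\hF$ and $\hT$ be formed from surrogates based at $\br$. Then for all $\bw$ and $\bv$,
\begin{multline}\label{eq:key}
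\|\hT\bw-\bT\bv\|^2+Q(\hF\bw-\bF\bv)\\
\le\|\bw-\bv\|^2+Q(\br-\bF\bv).
\end{multline}
\end{lemma}

\begin{proof}
Put $\bx=\hF\bw$ and $\by=\bF\bv$. Fix an agent and drop its index $i$. Since $e(r)=0$ and $|\nabla e(z)|\le L|z-r|$, integration along the segment from $r$ to $y$ gives $e(y)\le\frac L2|y-r|^2$. Now apply~\eqref{eq:opt} to $\hat f$, which is $L$-strongly convex because $p\ge L$, and to $f$:
\begin{align*}
\hat f(y)&\ge\hat f(x)+\sigma^{-2}(w-x)^T(y-x)+\tfrac L2|x-y|^2,\\
f(x)&\ge f(y)+\sigma^{-2}(v-y)^T(x-y).
\end{align*}
Write $a=w-v$ and $b=x-y$. Adding the two lines and using $e(x)\ge0$ gives
\[
\sigma^{-2}(b-a)^Tb+\tfrac L2|b|^2\le e(y)-e(x)\le\tfrac L2|r-y|^2 .
\]
Since $4(b-a)^Tb=|2b-a|^2-|a|^2$, this says
\[
|2b-a|^2+2\sigma^2L|b|^2\le|a|^2+2\sigma^2L|r-y|^2 .
\]
Multiply by $\upsilon_i$ and sum over the agents. The result is~\eqref{eq:key}, because $\hT\bw-\bT\bv=\bR\big(2(\bx-\by)-(\bw-\bv)\big)$ and $\bR$ is an isometry.
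\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} part~(i)]
By~\eqref{eq:residual}, the pair $(\bw,\br)$ is a fixed point exactly when $\br=\hF\bw=\bG\bw$. It remains to see that $\br=\hF\bw$ if and only if $\br=\bF\bw$. Taking $\bv=\bw$ in~\eqref{eq:key} gives
\[
4\|\hF\bw-\bF\bw\|^2+Q(\hF\bw-\bF\bw)\le Q(\br-\bF\bw).
\]
If $\br$ equals either $\hF\bw$ or $\bF\bw$, this forces $\hF\bw=\bF\bw$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} part~(ii)]
Lemma~\ref{lem:key} at step $k$ is the inequality~\eqref{eq:step}. Write $\bt^{(k)}=\hT^{(k)}\bw^{(k)}$ and
\begin{equation}\label{eq:energy}
E^{(k)}(\bv)=\|\bw^{(k)}-\bv\|^2+\rho\,Q(\br^{(k)}-\bF\bv).
\end{equation}
Since $\bw^{(k+1)}=(1-\rho)\bw^{(k)}+\rho\bt^{(k)}$, expanding the squares gives
\begin{multline}\label{eq:identity}
\|\bw^{(k+1)}-\bv\|^2+\rho(1-\rho)\|\bt^{(k)}-\bw^{(k)}\|^2\\
=(1-\rho)\|\bw^{(k)}-\bv\|^2+\rho\|\bt^{(k)}-\bv\|^2 .
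\end{multline}
Let $\bv$ be any MACE solution, so that $\bT\bv=\bv$. Adding $\rho$ times~\eqref{eq:step} to~\eqref{eq:identity} yields
\begin{equation}\label{eq:descent}
E^{(k+1)}(\bv)+\rho(1-\rho)\|\bt^{(k)}-\bw^{(k)}\|^2\le E^{(k)}(\bv).
\end{equation}
A solution exists by hypothesis, so $\bw^{(k)}$ is bounded and $\bt^{(k)}-\bw^{(k)}\to0$. Then $\bw^{(k+1)}-\bw^{(k)}\to0$ by~\eqref{eq:iteration}, and $\br^{(k+1)}-\bG\bw^{(k)}\to0$ by~\eqref{eq:residual}. Together these give $\br^{(k)}-\bG\bw^{(k)}\to0$.

Choose a subsequence along which $\bw^{(k)}$ converges, say to $\bw^*$. Along it, $\bt^{(k)}\to\bw^*$, while $\br^{(k)}$ and $\br^{(k+1)}$ both tend to $\bG\bw^*$. Take $\bv=\bw^*$ in~\eqref{eq:step} and pass to the limit along this subsequence:
\[
\|\bw^*-\bT\bw^*\|^2+Q(\bG\bw^*-\bF\bw^*)\le Q(\bG\bw^*-\bF\bw^*).
\]
Thus $\bT\bw^*=\bw^*$, that is, $\bF\bw^*=\bG\bw^*$.

Now~\eqref{eq:descent} applies with $\bv=\bw^*$, so $E^{(k)}(\bw^*)$ is nonincreasing. It tends to zero along the subsequence, and hence along the whole sequence. Therefore $\bw^{(k)}\to\bw^*$, and so $\br^{(k)}\to\bG\bw^*=\bF\bw^*$. By part~(i), the limit pair is a fixed point.
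\end{proof}

\begin{thebibliography}{99}

\bibitem{buzzard}
G.~T. Buzzard, S.~H. Chan, S.~Sreehari, and C.~A. Bouman, ``Plug-and-play unplugged: Optimization-free reconstruction using consensus equilibrium,'' \emph{SIAM J. Imaging Sci.}, vol.~11, no.~3, 2018. arXiv:1705.08983.

\bibitem{mann}
W.~R. Mann, ``Mean value methods in iteration,'' \emph{Proc. Amer. Math. Soc.}, vol.~4, pp.~506--510, 1953.

\bibitem{lions}
P.-L. Lions and B.~Mercier, ``Splitting algorithms for the sum of two nonlinear operators,'' \emph{SIAM J. Numer. Anal.}, vol.~16, no.~6, pp.~964--979, 1979.

\bibitem{eckstein}
J.~Eckstein and D.~P. Bertsekas, ``On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators,'' \emph{Math. Program.}, vol.~55, pp.~293--318, 1992.

\bibitem{sridhar}
V.~Sridhar, X.~Wang, G.~T. Buzzard, and C.~A. Bouman, ``Distributed iterative CT reconstruction using multi-agent consensus equilibrium,'' \emph{IEEE Trans. Comput. Imaging}, vol.~6, 2020. arXiv:1911.09278.

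\bibitem{mairal}
J.~Mairal, ``Optimization with first-order surrogate functions,'' in \emph{Proc. Int. Conf. Mach. Learn.}, 2013. arXiv:1305.3120.

\bibitem{li}
M.~Li, D.~Sun, and K.-C. Toh, ``A majorized ADMM with indefinite proximal terms for linearly constrained convex composite optimization,'' \emph{SIAM J. Optim.}, vol.~26, no.~2, 2016. arXiv:1412.1911.

\bibitem{qin}
C.~Qin, Y.~Xiao, and P.~Li, ``A majorized-generalized alternating direction method of multipliers for convex composite programming,'' arXiv:2111.12519, 2021.

\bibitem{zhang}
N.~Zhang, B.~Liu, and L.~Zhang, ``Halpern-accelerated majorized ADMM with optimal non-ergodic convergence under degenerate preconditioning,'' arXiv:2609.38808, 2026.

\bibitem{lu}
C.~Lu, J.~Feng, S.~Yan, and Z.~Lin, ``A unified alternating direction method of multipliers by majorization minimization,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~40, no.~3, 2018. arXiv:1607.02584.

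\bibitem{allen}
T.~G. Allen, D.~J. Rabb, G.~T. Buzzard, and C.~A. Bouman, ``CLAMP: Majorized plug-and-play for coherent 3D lidar imaging,'' \emph{IEEE Trans. Comput. Imaging}, vol.~11, 2025. arXiv:2406.13651.

\bibitem{bauschke}
H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd~ed. Springer, 2017.

\end{thebibliography}

\end{document}
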